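\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}

\title{\textnormal{Minimax optimal feature selection for neural networks via Adaptive Group Lasso}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Scientists who use a neural network to find out which inputs drive a response usually face many candidates and small effects. The Adaptive Group Lasso is known to select the inputs of a fixed network consistently, but this does not tell us how small an effect can be found from a given sample.
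In this work, we determine the smallest such effect. We show that the Adaptive Group Lasso, initialized by a capped Group Lasso, recovers the $s$ significant features among $p$ from $n$ observations as soon as their mean squared partial derivatives exceed a constant multiple of $(s+\log p)/n$. The guarantee is non-asymptotic. It covers any fixed architecture with the usual analytic activations, and it is uniform over all generating weights, including singular and over-parameterized ones. We prove a matching lower bound for hyperbolic tangent networks with four hidden nodes, so the term $s/n$, which is absent in linear regression, is unavoidable. For a bounded number of significant features and independent inputs, we find the threshold of each individual network with its exact constant and show that the same procedure attains it. We also prove that the usual tunings of the Adaptive Group Lasso need a polynomially stronger signal.
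\end{abstract}

\section{Introduction}

A neural network that predicts well does not thereby reveal which of its inputs matter. In genetics and medicine, the list of relevant inputs is often the purpose of the study. The candidates may far outnumber the observations, and a relevant input may have only a slight effect, or act only together with other inputs. A guarantee for such applications should say how strong a feature must be in order to be found.

A common approach is to penalize, as a group, the first-layer weights attached to each input \citep{scardapane,feng}. \citet{dinha} carried the adaptive weights of \citet{zou} over to this setting. They proved that the Adaptive Group Lasso, initialized by the empirical risk minimizer (ERM) or by the Group Lasso, is consistent for feature selection when the data come from an irreducible hyperbolic tangent network with one hidden layer. \citet{dinhb} extended the Group Lasso version to analytic deep networks and removed irreducibility, at the price of a tuning condition that involves an unknown {\L}ojasiewicz exponent. In both works the number of inputs and the generating weights stay fixed while the sample size grows.

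Several other guarantees allow many inputs. \citet{chen} study a sparsity constraint under a restricted Hessian condition, \citet{sun} take a Bayesian approach, and \citet{li} analyze the Lasso for two-layer ReLU networks. \citet{luohalabi} use concave group penalties, as we do in our first step, and assume that the risk is locally strongly convex in the relevant weights. \citet{du} give a spectral method that requires a non-singular expected Hessian and significant features of comparable size. \citet{tan} allow the network to grow, and require all non-zero weights of a minimal network to exceed the penalty level times the size of that network. These results cover some models that we do not, but to our knowledge none of them identifies the weakest signal from which selection is possible. The difficulty is that networks with weak features can lie arbitrarily close to reducible ones, where the Hessian degenerates.

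We settle this question for analytic networks of fixed architecture. Let $I_{\min}$ be the smallest mean squared partial derivative of the regression function over its $s$ significant features. We keep the Adaptive Group Lasso step of \citet{dinha} and put a cap on the penalty that defines the initial estimate. Our main result, Theorem \ref{thm:main}, shows that the resulting procedure selects exactly the significant features with probability $1-\delta$ whenever
\begin{equation}\label{eq:intro}
I_{\min}\ge C\,\frac{s+\log(p/\delta)}{n}.
\end{equation}
Its squared error is then of order $(s+\log(1/\delta))/n$. The constant does not depend on $n$, $p$, $s$ or the generating weights. No identifiability, curvature or irrepresentable condition is needed, and $s$ may be unknown.

Condition \eqref{eq:intro} is optimal in $n$, $p$ and $s$ (Theorem \ref{thm:lower}). Thus selection is harder for networks than for linear regression, where squared coefficients of order $\log p/n$ suffice once $n$ is a large multiple of $s\log p$ \citep{wainwright}. For bounded $s$ and independent inputs we also obtain the exact constant, for every sequence of generating networks (Theorem \ref{thm:sharp}). Finally, Theorem \ref{thm:gl} explains why we change the initial estimate. With the usual tunings, the earlier procedures can miss a feature of importance $n^{-H/(2H-1)}$ in a network with $H$ hidden nodes, while the optimal order is $n^{-1}$.

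\section{Mathematical framework}

\subsection{Generating model}

Following \citet{dinhb}, we consider networks that see their input $x\in\R^p$ through $H$ linear units:
\[
f_\alpha(x)=F(\theta,Ux),\qquad \alpha=(\theta,U),\quad U\in\R^{H\times p}.
\]
The vector $\theta$ collects the biases and the weights of all later layers, and ranges over a compact subset $\Theta$ of a Euclidean space. We write $u_k$ for the $k$-th column of $U$ and put $\supp(\alpha)=\{k:u_k\ne0\}$. To \emph{delete} a column means to replace it by zero. The weight space $\mc W$ is any compact subset of $\Theta\times\{U:\|U\|_F\le B\}$ that is closed under deleting columns.

\begin{Definition}
A function $G(t,y)$ on $\R^\nu\times\R^r$ is \emph{tempered} if it is real analytic and if, for $t$ in any bounded set, $G$ and each of its partial derivatives are bounded by a polynomial in $\|y\|$.
\end{Definition}

\begin{Assumption}\label{as:net}
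The function $F(\theta,z)$ is tempered, and $\|\nabla_zF(\theta,z)\|\le L$ on $\Theta\times\R^H$.
\end{Assumption}

By the chain rule, this holds for feed-forward, convolutional and residual networks of any depth whose activation is analytic with bounded derivatives of every positive order. Examples are the hyperbolic tangent, logistic, softplus, GELU and SiLU functions.

The data are $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)$ with
\[
Y=f^*(X)+\epsilon,\qquad f^*=f_{\alpha^*},\quad \alpha^*\in\mc W,
\]
where $\epsilon\sim\mc N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$. The $k$-th coordinate of $x$ is denoted by $x^{[k]}$.

\begin{Assumption}\label{as:design}
There is a constant $K$ such that
\begin{itemize}
\item[(i)] $\E\exp\{(b\cdot X)^2/K^2\}\le2$ for every unit vector $b$;
\item[(ii)] $\Pb(AX\in E)\le1/2$ for every matrix $A$ with $r\le 2H$ orthonormal rows and every Borel set $E\subset\R^r$ of Lebesgue measure at most $1/K$.
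\end{itemize}
\end{Assumption}

For fixed $p$, every density on a bounded domain satisfies this assumption by absolute continuity, so the designs of \citet{dinha,dinhb} are included. It holds with $K$ independent of $p$ for centered Gaussian inputs whose covariance eigenvalues are bounded above and away from zero. The same is true for independent, centered, uniformly bounded inputs with uniformly bounded densities, because $AX$ then has a density bounded by $C^r$ \citep[Theorem 1.1]{rudelson}. We enlarge $K$ if necessary so that $K^2\ge\max(1,3\sigma^2)$.

We write $\|g\|_P^2=\E g(X)^2$, $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$ and $\langle\epsilon,g\rangle_n=n^{-1}\sum_i\epsilon_ig(X_i)$. As in \citet{rosasco}, we measure the effect of a feature by a partial derivative.

\begin{Definition}
The \emph{importance} of feature $k$ is $I_k=\|\partial_kf^*\|_P^2$. The set of \emph{significant} features is $S=\{k:\partial_kf^*\not\equiv0\}$. We put $s=|S|$ and $I_{\min}=\min_{k\in S}I_k$.
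\end{Definition}

These quantities depend on $f^*$ and not on its parameterization. For a linear function, $I_k$ is the square of the $k$-th coefficient. Deleting the columns outside $S$ does not change $f^*$, so we take $\supp(\alpha^*)=S$.

Throughout, $s\ge1$ and both assumptions are in force. Unless stated otherwise, $C,c,C_0,c_0,\dots$ are positive constants that depend only on $F,\Theta,B,K,\sigma$ and the exponent $\gamma$ of Section \ref{sec:method}. The values of $C$ and $c$ may change from line to line.

\subsection{A normal form for unidentifiable networks}

Many weight vectors can represent the same function, and the geometry of the set of representations changes with the function. We therefore make no attempt to estimate $\alpha^*$. We show instead that, after rescaling, all differences of two networks lie in finitely many compact families that do not contain zero. The tool is resolution of singularities.

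\begin{Theorem}[\citet{hironaka}, in the form given by \citet{atiyah}]\label{thm:hironaka}
Let $\Phi$ be real analytic and not identically zero near $t_0\in\R^\nu$. There are an open neighborhood $O$ of $t_0$, a $\nu$-dimensional real analytic manifold $\mc M$ and a proper analytic map $\pi:\mc M\to O$ that is an isomorphism over $O\setminus\Phi^{-1}(0)$. Around each point of $\mc M$ there are analytic coordinates $v$, centered at that point, in which $\Phi\circ\pi$ is a monomial in $v$ times a nowhere vanishing analytic function.
\end{Theorem}

The next lemma is a version of the standard form of \citet{watanabe}, with an added growth bound on the whole input space. Its proof is given in the Appendix.

\begin{Lemma}[Normal form]\label{lem:normal}
Let $G$ be tempered on $\R^\nu\times\R^r$ and let $\mc T\subset\R^\nu$ be compact. There are a finite set $\mc H$ of analytic functions on $[-1,1]^\nu\times\R^r$ and constants $C,N$, depending on $G$ and $\mc T$, such that
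\begin{itemize}
\item[(i)] for each $t\in\mc T$, we have $G(t,\cdot)=a\,h(v,\cdot)$ for some $a\in\R$, $h\in\mc H$ and $v\in[-1,1]^\nu$;
\item[(ii)] $h(v,\cdot)\not\equiv0$ for all $h\in\mc H$ and all $v\in[-1,1]^\nu$;
\item[(iii)] $|h|+\|\nabla_vh\|+\|\nabla_yh\|\le C(1+\|y\|)^N$ for all $h\in\mc H$.
\end{itemize}
\end{Lemma}

A direct application to $f_\alpha-f_\beta$ would give constants that depend on $p$. We avoid this by using the fact that two networks together see at most $2H$ directions.

\begin{Lemma}\label{lem:rank}
There is a finite set $\mc H$, depending only on $F,\Theta,B$, with the following properties. Each $h\in\mc H$ satisfies (ii) and (iii) of Lemma \ref{lem:normal} for some $1\le r\le2H$. If $\alpha,\beta\in\mc W$ are supported in a non-empty set $T$, then
\begin{equation}\label{eq:rep}
f_\alpha(x)-f_\beta(x)=a\,h(v,Ax)
\end{equation}
for some $a$, $v$, $h\in\mc H$ and some matrix $A$ with $r$ orthonormal rows supported in $T$.
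\end{Lemma}

\begin{proof}
Let $\alpha=(\theta,U)$ and $\beta=(\theta',U')$. Take as rows of $A$ an orthonormal basis of the span of the rows of $U$ and $U'$. If this span is trivial, take one unit vector supported in $T$. Then $U=VA$ and $U'=V'A$ with $\|V\|_F,\|V'\|_F\le B$. It remains to apply Lemma \ref{lem:normal}, for each $r\le2H$, to
\[
G\big((\theta,V,\theta',V'),y\big)=F(\theta,Vy)-F(\theta',V'y).\qedhere
\]
\end{proof}

\section{Feature selection for neural networks}\label{sec:method}

Our procedure has the two-step form of \citet{dinha}.

\paragraph{Step 1:} Compute an initial estimate from a Group Lasso in which no input can be charged more than a fixed amount.

\paragraph{Step 2:} Run the Adaptive Group Lasso with weights taken from this estimate, and report the inputs whose columns are non-zero.

\subsection{Capped Group Lasso}

Let $R_n(\alpha)=n^{-1}\sum_i(Y_i-f_\alpha(X_i))^2$. For $\kappa,\tau>0$, define
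\[
Q(\alpha)=R_n(\alpha)+\frac{\kappa}{\tau}\sum_{k=1}^p\min(\|u_k\|,\tau).
\]
The initial estimate is any $\hat\alpha\in\mc W$ such that
\[
Q(\hat\alpha)\le\min_{\alpha\in\mc W}Q(\alpha)+1/n.
\]
Since it is only an approximate minimizer, all $p$ of its columns may be non-zero.

The capped penalty is well known in linear regression \citep{zhang}, as is its close relation to subset selection \citep{zhangzhang}. \citet{ohn} and \citet{fangu} use it to obtain prediction rates for neural networks.

\subsection{Adaptive Group Lasso}

Fix any $\gamma>0$. The Capped Group Lasso + Adaptive Group Lasso estimator is any
\[
\tilde\alpha\in\argmin_{\alpha\in\mc W}\;R_n(\alpha)+\zeta\sum_{k=1}^p\frac{\|u_k\|}{\|\hat u_k\|^\gamma},
\]
where $0/0=0$ and $t/0=\infty$ for $t>0$. We always assume that
\begin{equation}\label{eq:window}
n\tau^\gamma\le\zeta\le\kappa^\gamma/n .
\end{equation}
For example, one may take $\zeta=\kappa^\gamma/n$ and $\tau=\kappa n^{-2/\gamma}$, which leaves $\kappa$ as the only tuning parameter. All our guarantees hold simultaneously for all choices of $\hat\alpha$ and $\tilde\alpha$.

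\section{Consistent feature selection via Adaptive Group Lasso}

We first bound the fluctuations of the empirical risk and compare $\tilde\alpha$ with a criterion that counts the active inputs. We then show that this criterion separates $S$ from every other set of features.

\subsection{Deviation bounds and the effect of the cap}

We use the following consequence of Dudley's inequality and Gaussian concentration \citep[Chapters 5 and 13]{blm}. Let $(Z_t)$ be a centered Gaussian process indexed by a subset of a ball of radius $C$ in $\R^d$, with $\Var Z_t\le\sigma_0^2$ and $\Var(Z_t-Z_{t'})\le C^2\|t-t'\|^2$. Then, for a constant $C'$ depending only on $C$ and $\sigma_0$,
\begin{equation}\label{eq:dudley}
\Pb\Big(\sup_t|Z_t|>C'\sqrt d+\sigma_0\sqrt{2w}\Big)\le e^{-w},\qquad w>0.
\end{equation}

The next lemma takes the place of the generalization and information bounds of \citet{dinha}. Its proof is in the Appendix.

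\begin{Lemma}[Uniform relative bounds]\label{lem:sample}
There exist $C>0$ and $c_0\in(0,1]$ such that, for each non-empty set of features $T$ and each $w\ge|T|$, the following holds with probability at least $1-4e^{-w}$. For all $\alpha,\beta\in\mc W$ supported in $T$, the difference $g=f_\alpha-f_\beta$ satisfies
\begin{itemize}
\item[(i)] $|\langle\epsilon,g\rangle_n|\le C\sqrt{w/n}\,\|g\|_n$;
\item[(ii)] $\|g\|_P^2+\sum_{k=1}^p\|\partial_kg\|_P^2\le C\|g\|_n^2$, provided that $w\le c_0n$.
\end{itemize}
\end{Lemma}

Next, let $\mc E$ be the event on which $n^{-1}\sum_i\epsilon_i^2\le3K^2$ and $n^{-1}\sum_i(X_i^{[k]})^2\le3K^2$ for all $k$. Since $\E e^{\epsilon^2/K^2}\le2$, Markov's inequality gives
\[
\Pb(\mc E^c)\le(p+1)(2e^{-3})^n\le2pe^{-2n}.
\]

\begin{Lemma}[Cost of a deletion]\label{lem:delete}
There is a constant $M$ such that, on $\mc E$, deleting the column $u_k$ of any $\alpha\in\mc W$ with $R_n(\alpha)\le3K^2+2$ increases $R_n$ by at most $M\|u_k\|$.
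\end{Lemma}

\begin{proof}
The deletion changes $f_\alpha(x)$ by at most $L\|u_k\||x^{[k]}|$. Hence $\sqrt{R_n}$ increases by at most $\sqrt3KL\|u_k\|$. The claim follows by squaring and using $\|u_k\|\le B$.
\end{proof}

\citet{dinha} use such a deletion to prove that their second step produces exact zeros. We apply it to both steps. Define
\[
Q_0(\alpha)=R_n(\alpha)+\kappa\,|\supp(\alpha)|.
\]

\begin{Theorem}[Comparison with subset selection]\label{thm:reduce}
There exists $C_1$ such that, on $\mc E$ and for all $C_1/n\le\kappa\le1/s$,
\[
Q_0(\tilde\alpha)\le Q_0(\alpha^*)+C_1\frac{1+|\supp(\tilde\alpha)|}{n}.
\]
\end{Theorem}

\begin{proof}
Take $C_1=\max\{3,\,2M,\,(2M)^{\gamma/2},\,B(2M)^\gamma\}$. The condition on $\kappa$ gives $n\ge C_1$, so \eqref{eq:window} implies $\tau\le\kappa n^{-2/\gamma}\le\kappa/(2M)$. Consequently,
\begin{equation}\label{eq:slope}
\kappa\min(t/\tau,1)\ge2Mt\qquad\text{for }0\le t\le\kappa/(2M).
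\end{equation}
We also have $Q(\hat\alpha)\le Q_0(\alpha^*)+1/n\le3K^2+2$.

Delete, one at a time, the columns of $\hat\alpha$ of norm at most $\kappa/(2M)$, and call the result $\beta$. By Lemma \ref{lem:delete} and \eqref{eq:slope}, deleting $\hat u_k$ lowers $Q$ by at least $\frac\kappa2\min(\|\hat u_k\|/\tau,1)$. In particular, $R_n\le Q\le3K^2+2$ at every stage, so the lemma remains applicable. The total decrease is at most $1/n<\kappa/2$, so each deleted column has norm less than $\tau$. The remaining columns have norm greater than $\tau$, which gives
\begin{equation}\label{eq:beta}
Q_0(\beta)=Q(\beta)\le Q_0(\alpha^*)+1/n.
\end{equation}

Let $b=|\supp(\beta)|$ and $a=|\supp(\tilde\alpha)|$. For $k\in\supp(\beta)$, the adaptive weight $\zeta\|\hat u_k\|^{-\gamma}$ is at most $(2M)^\gamma/n$. Comparing $\tilde\alpha$ with $\beta$ in Step 2, we obtain
\[
R_n(\tilde\alpha)\le R_n(\beta)+C_1b/n\le Q_0(\beta)\le3K^2+2.
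\]
For $k\notin\supp(\beta)$, the adaptive weight is at least $\zeta\tau^{-\gamma}\ge n>M$. If $\tilde u_k$ were non-zero, deleting it would lower the objective of Step 2, by Lemma \ref{lem:delete}. Thus $\supp(\tilde\alpha)\subset\supp(\beta)$, and
\[
Q_0(\tilde\alpha)\le R_n(\beta)+\frac{C_1b}{n}+\kappa a
=Q_0(\beta)+\frac{C_1a}{n}-\Big(\kappa-\frac{C_1}{n}\Big)(b-a)\le Q_0(\beta)+\frac{C_1a}{n}.
\]
Together with \eqref{eq:beta}, this proves the theorem.
\end{proof}

\subsection{Feature selection consistency}

We can now state and prove the main result.

\begin{Theorem}[Uniform consistency of Capped Group Lasso + Adaptive Group Lasso]\label{thm:main}
For every sufficiently large constant $C_0$, the following holds for all $n$, $p$, $\alpha^*\in\mc W$ and $\delta\in(0,1)$. If
\begin{equation}\label{eq:main}
C_0\,\frac{s+\log(p/\delta)}{n}\le\kappa\le\frac{I_{\min}}{C_0},
\end{equation}
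then, with probability at least $1-\delta$,
\[
\supp(\tilde\alpha)=S\qquad\text{and}\qquad\|f_{\tilde\alpha}-f^*\|_P^2\le C\,\frac{s+\log(1/\delta)}{n}.
\]
\end{Theorem}

\begin{proof}
Put $w=s+\log(p/\delta)$. Since $\|\nabla f^*\|\le LB$, we have
\begin{equation}\label{eq:budget}
sI_{\min}\le L^2B^2.
\end{equation}
Hence \eqref{eq:main} gives $s\kappa\le L^2B^2/C_0$ and $sw\le L^2B^2n/C_0^2$. For large $C_0$, it follows that $C_1/n\le\kappa\le1/s$ and $12sw\le c_0n$.

We work on the intersection of $\mc E$ with the following events from Lemma \ref{lem:sample}. For every $m\ge0$ and every $T\supset S$ with $|T\setminus S|=m$, we use the lemma at level $4(m+1)w$. For $T=S$, we also use it at level $s+\log(4/\delta)$. Since $e^w\ge ep/\delta$ and $n\ge w$, the total failure probability is at most
\[
2pe^{-2w}+\sum_{m\ge0}4p^me^{-4(m+1)w}+\delta e^{-s}
\le\delta\Big(2e^{-2}+\frac{4e^{-4}}{1-e^{-4}}+e^{-1}\Big)<\delta.
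\]

Consider any $\alpha\in\mc W$. Let $m=|\supp(\alpha)\setminus S|$ be its number of spurious features, let $m'=|S\setminus\supp(\alpha)|$ be its number of missing features, and let $g=f_\alpha-f^*$. By Lemma \ref{lem:sample}(i) with $T=S\cup\supp(\alpha)$,
\begin{equation}\label{eq:basic}
R_n(\alpha)-R_n(\alpha^*)=\|g\|_n^2-2\langle\epsilon,g\rangle_n
\ge\frac12\|g\|_n^2-\frac{C(m+1)w}{n}\ge\frac12\|g\|_n^2-\frac{(m+1)\kappa}{8}.
\end{equation}
If $m\le2s$, then $4(m+1)w\le c_0n$ and Lemma \ref{lem:sample}(ii) applies. For each missing feature $k$ we have $\partial_kg=-\partial_kf^*$, so $\|g\|_n^2\ge m'I_{\min}/C\ge4m'\kappa$. Therefore
\begin{equation}\label{eq:miss}
R_n(\alpha)-R_n(\alpha^*)\ge2m'\kappa-\frac{(m+1)\kappa}{8}\qquad\text{if }m\le2s.
\end{equation}

We claim that
\begin{equation}\label{eq:sep}
Q_0(\alpha)-Q_0(\alpha^*)\ge\frac{3(m+1)\kappa}{8}\qquad\text{whenever }\supp(\alpha)\ne S.
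\end{equation}
The left side equals $R_n(\alpha)-R_n(\alpha^*)+(m-m')\kappa$. If $m\le2s$, it is at least $(m'+(7m-1)/8)\kappa$ by \eqref{eq:miss}, and the claim follows because $m+m'\ge1$. If $m>2s$, then $m-m'\ge m-s\ge(m+1)/2$, and the claim follows from \eqref{eq:basic}.

Now take $\alpha=\tilde\alpha$. Theorem \ref{thm:reduce} bounds the left side of \eqref{eq:sep} by
\[
\frac{C_1(1+s+m)}{n}\le\frac{2C_1s(m+1)}{n}\le\frac{2C_1}{C_0}(m+1)\kappa.
\]
For $C_0\ge6C_1$, this forces $\supp(\tilde\alpha)=S$.

Theorem \ref{thm:reduce} then gives $R_n(\tilde\alpha)-R_n(\alpha^*)\le2C_1s/n$. Applying Lemma \ref{lem:sample}(i) with $T=S$ at level $s+\log(4/\delta)$, as in \eqref{eq:basic}, we find
\[
\|f_{\tilde\alpha}-f^*\|_n^2\le C\,\frac{s+\log(1/\delta)}{n}.
\]
This level is at most $4w\le c_0n$, so Lemma \ref{lem:sample}(ii) gives the same bound in the norm $\|\cdot\|_P$.
\end{proof}

In the setting of \citet{dinha,dinhb}, where $p$ and $\alpha^*$ are fixed, the theorem gives consistency for every sequence with $\kappa_n\to0$ and $n\kappa_n\to\infty$. The error probability is eventually at most $p\exp(s-n\kappa_n/C_0)$. In general, the smallest admissible $\kappa$ depends on $s$, but $s$ can be found from the data.

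\begin{Corollary}[Unknown number of features]\label{cor:adapt}
Let $\tilde\alpha_j$ be the estimator with $\kappa_j=C_0(j+\log(p/\delta))/n$, and let $\hat s$ be the smallest $j\ge1$ with $|\supp(\tilde\alpha_j)|\le j$. If $I_{\min}\ge C_0^2(s+\log(p/\delta))/n$, then with probability at least $1-\delta$ we have $\hat s=s$, and $\tilde\alpha_{\hat s}$ satisfies both conclusions of Theorem \ref{thm:main}.
\end{Corollary}

\begin{proof}
We work on the event of the previous proof, with $\kappa=\kappa_s$. On this event $\tilde\alpha_s$ satisfies both conclusions, so $\hat s\le s$. Suppose that $|\supp(\tilde\alpha_j)|\le j$ for some $j<s$. Then $\tilde\alpha_j$ has $m+1\le m'\le s$. By \eqref{eq:miss} and by Theorem \ref{thm:reduce} applied with $\kappa_j$,
\[
\frac{15}{8}m'\kappa_s\le R_n(\tilde\alpha_j)-R_n(\alpha^*)\le m'\kappa_j+\frac{C_1s}{n}\le\frac32m'\kappa_s,
\]
which is impossible.
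\end{proof}

\section{Optimality of the signal condition}

By the \emph{shallow model} we mean the architecture of \citet{dinha},
\[
F(\theta,z)=b_0+\sum_{l=1}^Ha_l\tanh(z^{[l]}+b_l),
\]
with $X$ uniform on $[-\sqrt3,\sqrt3]^p$. Its weight space consists of all weights with $\|U\|_F\le B$ and $|a_l|,|b_l|\le B$, where $B\ge3$.

\subsection{A minimax lower bound}

The term $s/n$ is necessary because a weak feature can act through its interaction with an unknown linear combination of the other significant features. We prove this by the second moment method for mixtures \citep{ingster}.

\begin{Theorem}[Lower bound]\label{thm:lower}
Consider the shallow model with $H\ge4$. There exists $c>0$, depending only on $\sigma$, with the following property. Let $2\le s\le p/2$ and $s(s+\log p)\le n$. For every selection procedure $\hat S$, there is a generating network with $s$ significant features such that
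\[
I_{\min}\ge c\,\frac{s+\log p}{n}\qquad\text{and}\qquad\Pb(\hat S=S)\le p^{-1/8}.
\]
\end{Theorem}

By \eqref{eq:budget}, importances of order $(s+\log p)/n$ can occur only when $s(s+\log p)=O(n)$. Up to a constant factor, the theorem thus covers the whole range in which the question arises.

\begin{proof}
Let $d=s-1$ and $\eta^2=c_1(s+\log p)/n$, where $c_1\le1$ is a small constant. Note that $\eta^2\le c_1/s$. For $b\in\{\pm d^{-1/2}\}^d$, put $y_b=\sum_{k\le d}b^{[k]}x^{[k]}$, and write $y_+$ for the case where all signs are positive. Let $Z\sim\mc N(0,1)$, $\mu=\E\tanh'(Z)$ and $q=\tanh'-\mu$. For $j>d$, define $f_{b,j}=\tanh(y_+)+g_{b,j}$, where
\[
g_{b,j}=\tfrac12\tanh(y_b+\eta x^{[j]})-\tfrac12\tanh(y_b-\eta x^{[j]})-\mu\tanh(\eta x^{[j]}).
\]
This network has four hidden nodes and $\|U\|_F^2=3+3\eta^2\le B^2$.

We first compute its importances. Uniformly on the cube, Taylor's formula gives
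\[
g_{b,j}=\eta x^{[j]}q(y_b)+O(\eta^3),\qquad\partial_jf_{b,j}=\eta q(y_b)+O(\eta^3),
\]
and $\partial_kf_{b,j}=d^{-1/2}(\tanh'(y_+)+O(\eta))$ for $k\le d$. The law of $y_b$ depends only on $d$. The numbers $\E q(y_b)^2$ and $\E\tanh'(y_+)^2$ are positive for each $d$, and they have positive limits by the central limit theorem. So they are bounded away from zero. For small $c_1$ we obtain $I_j\ge c\eta^2$ and $I_k\ge c/d\ge c(s+\log p)/n$ for $k\le d$. Thus the significant set is $S_j=\{1,\dots,d,j\}$, and the stated bound on $I_{\min}$ holds.

Next, let $b,b'$ be two sign vectors and $\rho=b\cdot b'$. In $\E q(y_b)q(y_{b'})$, replace the $d$ coordinates by standard Gaussians one at a time. The first three moments agree, and the fourth derivative of $q(y_b)q(y_{b'})$ in each coordinate is $O(d^{-2})$. The total change is therefore $O(1/d)$. After the replacement, $y_b$ and $y_{b'}$ are standard Gaussians with correlation $\rho$, and the expectation equals $\sum_lq_l^2\rho^l$, where $q_l$ are the normalized Hermite coefficients of $q$. We have $q_0=0$ by the choice of $\mu$, $q_1=0$ because $q$ is even, and $\sum_lq_l^2\le1$. Since $\eta^2\le1/d$, we conclude that
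\begin{equation}\label{eq:overlap}
\E[g_{b,j}g_{b',j}]=\eta^2\,\E[q(y_b)q(y_{b'})]+O(\eta^4)\le C\eta^2(\rho^2+1/d).
\end{equation}

Let $P_0$ be the law of the sample under the regression function $\tanh(y_+)$, and let $P_j$ be the uniform mixture over $b$ of its laws under $f_{b,j}$. Put $\Lambda_j=dP_j/dP_0$, and take $b,b'$ independent and uniform. Integrating out the Gaussian noise, and using \eqref{eq:overlap} and $|g_{b,j}|\le C\eta$, we get
\[
\E_0\Lambda_j^2=\E_{b,b'}\Big(\E_X e^{g_{b,j}g_{b',j}/\sigma^2}\Big)^n
\le\E_{b,b'}e^{Cn\eta^2(\rho^2+1/d)}\le\E_{b,b'}e^{Cc_1(d\rho^2+\log p)}.
\]
The last step uses $s\le2d$, $|\rho|\le1$ and $\log p\ge1$. The variable $\sqrt d\rho$ is a normalized sum of independent signs, so $\E e^{td\rho^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Hence $\E_0\Lambda_j^2\le p^{1/4}$ if $c_1$ is small. The events $\{\hat S=S_j\}$ are disjoint, and the Cauchy--Schwarz inequality gives
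\[
\frac1{p-d}\sum_{j>d}P_j(\hat S=S_j)\le\frac{p^{1/8}}{p-d}\sum_{j>d}P_0(\hat S=S_j)^{1/2}\le\frac{p^{1/8}}{\sqrt{p-d}}\le p^{-1/8},
\]
because $p-d\ge p/2\ge\sqrt p$. Some $f_{b,j}$ therefore has success probability at most $p^{-1/8}$.
\end{proof}

For $H=4$ the networks $f_{b,j}$ are irreducible, so the lower bound also holds under the assumption of \citet{dinha}.

\subsection{The exact threshold for a bounded number of features}

In this subsection, the coordinates of $X$ are independent with a common density, which is fixed, centered and of bounded support. We fix $1\le s\le\bar s$ and let $\mc W$ consist of all $(\theta,U)$ with $\theta\in\Theta$, $\|U\|_F\le B$ and at most $\bar s$ non-zero columns. Constants may depend on $\bar s$ and on the density. For $J\subset S$, let $f_J$ be obtained from $f^*$ by integrating out the coordinates in $J$, and define
\[
V_J=\|f^*-f_J\|_P^2,\qquad\Delta=\min_{\emptyset\ne J\subset S}\frac{V_J}{|J|}.
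\]
Thus $\Delta$ is the smallest loss of explained variance per omitted feature.

Thresholds given by an optimization over subsets are familiar in information theory \citep{aksoylar,scarlett}, and part (ii) below uses the change of measure from that literature. The scale $2\log p$ also appears in the analysis of Bayesian nonlinear selection by \citet{luo}. Part (i) shows that one estimator attains the threshold for every network, without a prior or knowledge of the weights.

\begin{Theorem}[Exact threshold]\label{thm:sharp}
Let $p\to\infty$ with $\log p=o(n)$, and let $\alpha^*=\alpha_n^*\in\mc W$ be any sequence of networks with $s$ significant features.
\begin{itemize}
\item[(i)] Let $\vartheta>0$ and $\kappa=2(1+\vartheta)\sigma^2\log p/n$. If $\liminf n\Delta/(2\sigma^2\log p)>1+\vartheta$, then $\Pb(\supp(\tilde\alpha)=S)\to1$.
\item[(ii)] If $\limsup n\Delta/(2\sigma^2\log p)<1$, then for every procedure $\hat S$, the inputs of $\alpha_n^*$ can be permuted so that $\Pb(\hat S=S)\to0$.
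\end{itemize}
\end{Theorem}

\begin{proof}
Write $r_J=f^*-f_J$.

(i) Suppose that $\supp(\alpha)=(S\setminus J)\cup E$, where $E\cap S=\emptyset$ and $|E|=m\le\bar s$. Put $g=f_\alpha-f_J$, so that $f_\alpha-f^*=g-r_J$. Since $g$ does not depend on the coordinates in $J$, we have $\E[gr_J]=0$.

Regard $g$ and $r_J$ as functions of the relevant entries of $(\alpha,\alpha^*)$ and of the $s+m$ inputs in $S\cup E$. They are tempered, because $f_J$ is an integral over a compact set. Up to relabeling, only finitely many such functions occur, and they do not depend on $n$ or $p$. By Lemma \ref{lem:normal}, $g=a\,h(v,\cdot)$ and $r_J=a'h'(v',\cdot)$, with $h,h'$ in a fixed finite set. On the support of the inputs, these functions are bounded and Lipschitz in their parameters. Their norms $\|\cdot\|_P$ are continuous in the parameters and positive by Lemma \ref{lem:normal}(ii), hence bounded away from zero.

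Apply Hoeffding's inequality to $h^2$, $h'^2$ and $hh'$ on a net of arbitrarily small fixed mesh, and take a union bound over the at most $p^m$ sets $E$. Since $\log p=o(n)$, the empirical means of these products differ from their expectations by $o_P(1)$, uniformly in $v,v',J,E$. It follows that, uniformly in $\alpha$,
\[
\|g-r_J\|_n^2\ge(1-o_P(1))\big(\|g\|_n^2+V_J\big).
\]
It also follows that, with probability tending to one, all norms $\|h(v,\cdot)\|_n$ are bounded away from zero. On this event $h(v,\cdot)/\|h(v,\cdot)\|_n$ is uniformly Lipschitz in $v$. Conditionally on the inputs, we use \eqref{eq:dudley} with $\sigma_0=\sigma$ and $w=m\log p+\log\log p$, and take a union bound over $h,J,E$. With probability tending to one,
\[
\sqrt n\,|\langle\epsilon,g\rangle_n|\le\Big(C+\sigma\sqrt{2m\log p+2\log\log p}\Big)\|g\|_n\qquad\text{for all }\alpha.
\]
Finally, $\langle\epsilon,r_J\rangle_n$ has variance $\sigma^2V_J/n$. It is therefore $o_P(V_J)$ if $J\ne\emptyset$, and it is zero otherwise.

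We combine these bounds and minimize over the value of $\|g\|_n$ to get
\[
R_n(\alpha)-R_n(\alpha^*)\ge(1-o_P(1))V_J-(2\sigma^2m+o_P(1))\frac{\log p}{n}.
\]
Adding $(m-|J|)\kappa$ gives
\[
Q_0(\alpha)-Q_0(\alpha^*)\ge|J|\big((1-o_P(1))\Delta-\kappa\big)+(2\vartheta\sigma^2m-o_P(1))\frac{\log p}{n}.
\]
With probability tending to one, the right side exceeds a fixed positive multiple of $\log p/n$ for all $\alpha$ with $\supp(\alpha)\ne S$. On the other hand, $\Pb(\mc E)\to1$, and for large $n$ Theorem \ref{thm:reduce} gives $Q_0(\tilde\alpha)-Q_0(\alpha^*)\le C_1(1+\bar s)/n$ on $\mc E$. Since $\log p\to\infty$, part (i) follows.

(ii) Let $J$ attain the minimum in $\Delta$, and let $m=|J|$. For some fixed $\vartheta>0$ and all large $n$, we have $nV_J/(2\sigma^2)\le(1-2\vartheta)m\log p$. Keep the features in $S\setminus J$ in place, and send those in $J$ to the other $p-s+m$ positions by a uniformly chosen injection $\iota$. Let $P_\iota$ and $S_\iota$ be the resulting law and significant set, and let $P_0$ be the law under $f_J$.

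Under $P_\iota$, the variable $\log(dP_\iota/dP_0)$ is distributed as
\[
\frac{n\|r_J\|_n^2}{2\sigma^2}+\frac{n\langle\epsilon,r_J\rangle_n}{\sigma^2}.
\]
Its mean is $nV_J/(2\sigma^2)$. Its variance is $O(nV_J)=O(\log p)$, because $r_J$ is uniformly bounded. By Chebyshev's inequality, it exceeds $(1-\vartheta)m\log p$ with probability $O(1/\log p)$. Therefore
\[
\E_\iota P_\iota(\hat S=S_\iota)\le o(1)+p^{(1-\vartheta)m}\,\E_\iota P_0(\hat S=S_\iota)
\le o(1)+p^{(1-\vartheta)m}\binom{p-s+m}{m}^{-1}\to0.\qedhere
\]
\end{proof}

\subsection{Suboptimality of the usual tunings}

For fixed $p$, Theorem \ref{thm:main} gives consistency, with a suitable $\kappa_n$, whenever $nI_{\min}\to\infty$. The next theorem shows that the Adaptive Group Lasso does not have this property under its usual tunings.

\begin{Theorem}\label{thm:gl}
Consider the shallow model with fixed $p$ and $H\ge2$. There is a sequence of generating networks with $S=\{1\}$ and $I_1\asymp n^{-H/(2H-1)}$ for which, with probability tending to one, the Adaptive Group Lasso selects no feature in either of the following cases:
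\begin{itemize}
\item[(a)] the initial estimate minimizes $R_n(\alpha)+\lambda_n\sum_k\|u_k\|$ with $\sqrt n\lambda_n\to\infty$, and $\zeta_n>0$ is arbitrary;
\item[(b)] the initial estimate is an arbitrary element of $\mc W$, and $\sqrt n\zeta_n\to\infty$.
\end{itemize}
\end{Theorem}

Case (a) contains the choice $\lambda_n\sim n^{-1/4}$ of \citet{dinhb}. Case (b) contains all the tunings of \citet{dinha} with $\gamma\le2$, for both of their initializations.

\begin{proof}
Constants in this proof may depend on $p$. The functions $1$ and $\tanh(lx^{[1]}/H^2)$, $1\le l\le H$, are linearly independent. Indeed, in a linear combination, the term with the largest $l$ has a complex pole that no other term has. Hence some non-zero combination $q$, with coefficients in $[-1,1]$, is orthogonal to $1,x^{[1]},\dots,(x^{[1]})^{H-1}$. It is not constant, and by independence it is orthogonal to every polynomial in $x$ of degree less than $H$. Take $f^*=\eta q$ with $\eta=n^{-H/(4H-2)}$, so that $I_1\asymp\eta^2$.

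Write $|U|=\sum_k\|u_k\|$, and let $\Var_n$ and $\Cov_n$ denote the empirical variance and covariance. With probability tending to one, the constant network equal to the mean of the $Y_i$ is feasible, and its empirical risk is $\Var_n(Y)$. It suffices to show that, if $\sqrt n\lambda\to\infty$, then with probability tending to one every $\alpha$ with
\begin{equation}\label{eq:gl}
R_n(\alpha)+\lambda|U|\le\Var_n(Y)
\end{equation}
has $U=0$. In case (a), we apply this to the initial estimate, and all adaptive weights become infinite. In case (b), we apply it to the second step with $\lambda=\zeta_nB^{-\gamma}$.

Let $g=f_\alpha-f_\alpha(0)$. Since $R_n(\alpha)\ge\Var_n(Y-g)$, inequality \eqref{eq:gl} implies
\[
\lambda|U|\le2\eta\Cov_n(q,g)+2\Cov_n(\epsilon,g)-\Var_n(g).
\]
We have $g(x)=\sum_k\int_0^1x^{[k]}\,u_k\cdot\nabla_zF(\theta,tUx)\,dt$. Applying \eqref{eq:dudley} to the coordinates of $x^{[k]}\nabla_zF(\theta,Ux)$ shows that $|\Cov_n(\epsilon,g)|\le|U|\,O_P(n^{-1/2})$ uniformly in $\alpha$. With probability tending to one, therefore,
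\begin{equation}\label{eq:gl2}
\tfrac12\lambda|U|\le2\eta\Cov_n(q,g)-\Var_n(g)\le\eta^2\Var_n(q)\le C\eta^2.
\end{equation}
By Taylor's formula, $g$ is a polynomial of degree less than $H$ with coefficients $O(|U|)$, plus a remainder $O(|U|^H)$. Thus $|\Cov_n(q,g)|\le|U|\,O_P(n^{-1/2})+C|U|^H$, and the first inequality of \eqref{eq:gl2} gives $\lambda|U|\le C\eta|U|^H$ with probability tending to one. If $U\ne0$, we combine this with \eqref{eq:gl2} to get $\lambda\le C\eta(\eta^2/\lambda)^{H-1}$. This means $\lambda^H\le C\eta^{2H-1}=Cn^{-H/2}$, which is false for large $n$.
\end{proof}

\section*{Discussions and future work}

We have shown that the Adaptive Group Lasso with a capped initial estimate selects the features of an analytic network at importance $(s+\log p)/n$, uniformly over the generating weights. No method does better, even for shallow hyperbolic tangent networks. For a bounded number of significant features and independent inputs, the procedure also attains the exact threshold $\Delta=2\sigma^2\log p/n$.

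Several questions remain. First, the architecture is fixed and analytic, although $p$ and $s$ may grow. The constant $C_0$ comes from resolution of singularities and is not explicit. For consistency it can be replaced by a slowly diverging sequence, with a corresponding loss in the signal condition, but its dependence on width and depth is unknown. Second, like \citet{dinha,dinhb}, we study global or nearly global minimizers, and we make no claim about their computation. An exact minimizer in Step 1 already has the correct support, by the proof of Theorem \ref{thm:reduce} and \eqref{eq:sep}. The role of Step 2 is to obtain exact zeros from an approximate one. Third, Theorem \ref{thm:gl} leaves open how the earlier procedures behave when both $\lambda_n$ and $\zeta_n$ are $O(n^{-1/2})$.

\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:normal}}

The function $\Phi(t)=\int_{\|y\|\le1}G(t,y)^2\,dy$ is analytic, and $\Phi(t)=0$ exactly when $G(t,\cdot)\equiv0$. We put the constant function $1$ in $\mc H$ and use $a=0$ for such $t$. We may then assume that $\Phi\not\equiv0$.

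Let $\mc V=[-1,1]^\nu$. We apply Theorem \ref{thm:hironaka} at each point of $\mc T$, and use the compactness of $\mc T$ and the properness of the resolution maps. After rescaling coordinates, we obtain finitely many analytic maps $\pi$, each defined on an open cube containing $\mc V$, whose images $\pi(\mc V)$ cover $\mc T\setminus\Phi^{-1}(0)$. For each of them,
\[
\Phi(\pi(v))=e(v)\,v^{2k}
\]
with a multi-index $k$ and a positive analytic function $e$. The exponents are even because $\Phi\ge0$.

Fix one such map and put $\Gamma(v,y)=G(\pi(v),y)$. We claim that $\partial_{v_l}^i\Gamma(v,\cdot)\equiv0$ whenever $v_l=0$ and $i<k_l$. Otherwise, fix such a point $v$ and take the smallest $i$ for which this derivative is not identically zero. By analyticity, it does not vanish identically on the unit ball. If we move $v_l$ from $0$ to $z$, then $\Phi\circ\pi$ equals $(c+o(1))z^{2i}$ as $z\to0$, with $c>0$. But it is also $O(z^{2k_l})$, a contradiction.

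We now apply Taylor's formula with integral remainder successively in $v_1,\dots,v_\nu$. The vanishing just proved persists under differentiation in the other variables, so $\Gamma(v,y)=v^kh(v,y)$ with
\[
h(v,y)=\int_{[0,1]^\nu}(\partial_v^k\Gamma)(z_1v_1,\dots,z_\nu v_\nu,y)\prod_l\mu_l(dz_l).
\]
Here $\mu_l(dz)=(1-z)^{k_l-1}dz/(k_l-1)!$ if $k_l\ge1$, and $\mu_l$ is the point mass at $1$ if $k_l=0$. The function $h$ is analytic, and (i) holds with $a=v^k$. Property (iii) follows by differentiating under the integral, since $G$ is tempered and $\mc V$ is compact. Finally, $\int_{\|y\|\le1}h(v,y)^2dy=e(v)$ when $v^k\ne0$, and hence for all $v\in\mc V$ by continuity. This proves (ii). \qed

\subsection{Lemma \ref{lem:sample}}

The functions $h$ in \eqref{eq:rep} may grow like polynomials of high degree, so their empirical norms need not be uniformly bounded. We bound these norms from below by the small-ball method \citep{mendelsona}. We then treat the few largest coordinates separately, in the spirit of \citet{mendelsonb}. Below, $(h,v,A)$ ranges over all triples allowed in Lemma \ref{lem:rank} for the set $T$, and $h_{v,A}(x)=h(v,Ax)$. The pair $(v,A)$ lies in a ball of radius $C$ in a space of dimension at most $C|T|$.

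\paragraph{Step 1: partial sums.}
The function $\psi(k)=k\log(en/k)$ increases from $0$ to $n$ on $(0,n]$. Put $C_2=12K^2$. We call a sequence $\xi_1,\dots,\xi_n\ge0$ \emph{regular} if
\[
\sum_{i\in\mc I}\xi_i\le C_2\big(w+\psi(|\mc I|)\big)\qquad\text{for all non-empty }\mc I\subset\{1,\dots,n\}.
\]
The constant sequence $1$ is regular. For a fixed unit vector $b$ and a fixed set $\mc I$ of size $k$, Assumption \ref{as:design}(i) gives
\[
\Pb\Big(\sum_{i\in\mc I}(b\cdot X_i)^2>3K^2(w+\psi(k))\Big)\le2^ke^{-3w-3\psi(k)}.
\]
There are at most $e^{\psi(k)}$ such sets, and the unit sphere of $\R^T$ has a $1/2$-net of size at most $5^{|T|}$. The sum of these probabilities over the sets and the net is at most $5^{|T|}e^{-3w}\sum_{k\ge1}(2e^{-2})^k\le e^{-w}$. Passing from the net to the sphere costs a factor of $4$.

Thus, with probability at least $1-e^{-w}$, the sequence $(b\cdot X_i)^2$ is regular for every unit vector $b$ supported in $T$. In the same way, $(\epsilon_i^2)$ is regular with probability at least $1-e^{-w}$. We assume both events from now on.

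If $w>c_0n$, then $n^{-1}\sum_i\epsilon_i^2\le Cw/n$, and (i) follows from the Cauchy--Schwarz inequality. We may therefore suppose that $w\le c_0n$, where $c_0\le1$ is chosen in the next step.

\paragraph{Step 2: a lower bound for the empirical norm.}
Let $R_0^2=16HK^2$. Since $\E\|AX\|^2\le2HK^2$, we have $\Pb(\|AX\|>R_0)\le1/8$. There is a constant $\eta>0$ such that, for all $h$ and $v$, the set
\[
\{y:\|y\|\le R_0,\ |h(v,y)|\le\eta\}
\]
has Lebesgue measure at most $1/K$. Otherwise, compactness and uniform continuity would give a function $h(v,\cdot)$ whose zero set has measure at least $1/K$, which is impossible for a non-zero analytic function. By Assumption \ref{as:design}(ii),
\begin{equation}\label{eq:smallball}
\Pb\big(\|AX\|\le R_0,\ |h_{v,A}(X)|>\eta\big)\ge3/8.
\end{equation}

For each $h$, take a $\varrho$-net of the pairs $(v,A)$, where $\varrho$ is a small constant. These nets have at most $e^{C_\varrho|T|}$ points in total. By Hoeffding's inequality, except with probability $e^{C_\varrho|T|-n/32}$, the event in \eqref{eq:smallball} occurs for at least $n/4$ observations at every net point.

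Let $(v,A)$ be within $\varrho$ of a net point $(v^\circ,A^\circ)$. Regularity gives $\sum_i\|(A-A^\circ)X_i\|^2\le2C_2n\varrho^2$. So at most $n/8$ observations have $\|(A-A^\circ)X_i\|>4\sqrt{C_2}\varrho$. By Lemma \ref{lem:normal}(iii), if $\varrho$ is small enough, at least $n/8$ observations satisfy $|h_{v,A}(X_i)|\ge\eta/2$. We fix this $\varrho$ and choose $c_0=1/(32(C_\varrho+1))$. Then, outside a further event of probability $e^{-w}$,
\begin{equation}\label{eq:lower}
\|h_{v,A}\|_n^2\ge\eta^2/32\qquad\text{for all }(h,v,A).
\end{equation}

Since the rows of $A$ are orthonormal, $\|\nabla h_{v,A}(x)\|=\|\nabla_yh(v,Ax)\|$. For $g=a\,h_{v,A}$, Lemma \ref{lem:normal}(iii), Assumption \ref{as:design}(i) and \eqref{eq:lower} now give
\[
\|g\|_P^2+\sum_k\|\partial_kg\|_P^2\le Ca^2\,\E(1+\|AX\|)^{2N}\le Ca^2\le C\|g\|_n^2.
\]
This proves (ii).

\paragraph{Step 3: truncation.}
Let $k_0\in(0,n]$ be the real number with $\psi(k_0)=w$, and let $\ell=\log(en/k_0)\ge1$, so that $w=k_0\ell$. Fix $A$ and rank the observations in decreasing order of $\|AX_i\|$. For an integer $k\ge k_0$, regularity bounds the sum of the $k$ largest values of $\|AX_i\|^2$ by $4HC_2\psi(k)$. Hence the observation of rank $k$ satisfies
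\begin{equation}\label{eq:order}
\|AX_i\|^2\le4HC_2\log(en/k).
\end{equation}
Put $R^2=4HC_2\ell$ and $\mc I_A=\{i:\|AX_i\|>R\}$. By \eqref{eq:order}, $|\mc I_A|<k_0$, and so
\begin{equation}\label{eq:outliers}
\sum_{i\in\mc I_A}\epsilon_i^2\le2C_2w.
\end{equation}

Let $\omega_i(A)=(1+\min(\|AX_i\|,R))^{2N}$. We claim that every regular sequence satisfies
\begin{equation}\label{eq:weighted}
\sum_{i=1}^n\omega_i(A)\xi_i\le Cn.
\end{equation}
On the ranks below $k_0$, we have $\omega_i(A)\le C\ell^N$, and the $\xi_i$ sum to at most $2C_2w$. These ranks contribute at most $Ck_0\ell^{N+1}=Cn\,e^{1-\ell}\ell^{N+1}\le Cn$. Divide the other ranks into the blocks $n2^{-j-1}<k\le n2^{-j}$, $j\ge0$. On a non-empty block we have $n2^{-j}\ge k_0$, so the $\xi_i$ sum to at most $2C_2\psi(n2^{-j})\le2C_2(j+1)2^{-j}n$. Also $\omega_i(A)\le C(j+2)^N$ on this block, by \eqref{eq:order}. Summing over $j$ proves \eqref{eq:weighted}.

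\paragraph{Step 4: the noise term.}
Let $\Pi$ be the Euclidean projection onto the ball of radius $R$, and put $\bar h_{v,A}(x)=h(v,\Pi(Ax))$. The map $\Pi$ is $1$-Lipschitz, so Lemma \ref{lem:normal}(iii) gives $\bar h_{v,A}(X_i)^2\le C\omega_i(A)$ and
\[
|\bar h_{v,A}(X_i)-\bar h_{v',A'}(X_i)|^2\le C\big(\omega_i(A)+\omega_i(A')\big)\big(\|v-v'\|^2+\|(A-A')X_i\|^2\big).
\]
We apply \eqref{eq:weighted} to the constant sequence and to the sequences given by the normalized rows of $A-A'$. This yields
\[
\|\bar h_{v,A}\|_n\le C,\qquad\|\bar h_{v,A}-\bar h_{v',A'}\|_n\le C\big(\|v-v'\|+\|A-A'\|_F\big).
\]
These two bounds use only the regularity event for the inputs. Conditionally on the inputs, we may therefore apply \eqref{eq:dudley} to $\sqrt n\langle\epsilon,\bar h_{v,A}\rangle_n$ for each of the finitely many $h$. Since $|T|\le w$, outside a further event of probability $e^{-w}$,
\[
|\langle\epsilon,\bar h_{v,A}\rangle_n|\le C\sqrt{w/n}\qquad\text{for all }(h,v,A).
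\]
The difference $h_{v,A}-\bar h_{v,A}$ vanishes at all observations outside $\mc I_A$. By \eqref{eq:outliers} and the Cauchy--Schwarz inequality,
\[
|\langle\epsilon,h_{v,A}\rangle_n|\le C\sqrt{w/n}+\sqrt{2C_2w/n}\,\big(\|h_{v,A}\|_n+C\big)\le C\sqrt{w/n}\,\|h_{v,A}\|_n,
\]
where the last step uses \eqref{eq:lower}. Multiplying by $|a|$ proves (i). We have excluded four events, each of probability at most $e^{-w}$. \qed

\end{document}
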